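# The memories for which the nonmonotone semismooth inexact Newton method converges globally can form any set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the line–search inexact Newton method of Bonettini and Tinti depends on its memory $N$ when the other parameters are fixed. For every set $S$ of nonnegative integers we construct a bi-Lipschitz, everywhere differentiable, strongly semismooth map of $\mathbb R^3$, and apply the method with the Jacobian as Newton matrix. If $N\in S$, it converges R-linearly from every starting point, for all admissible inexact directions. If $N\notin S$, exact Newton directions lead to a nonsolution from an open set of starting points. More generally, the worst-case number of iterations needed to halve the reference residual can be any function $T(N)\ge N+1$, up to a constant factor. For smooth maps with bounded Jacobian and inverse Jacobian and with $\|F\|\,\|F''\|=O(h)$, $h\ge1$, this number lies between $N+1$ and $O((N+1)h)$. We prove that, up to constants, there is no other restriction in the range $N+1\le h$.

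**Keywords:** Semismooth Systems, Inexact Newton Methods, Nonmonotone Line Search, Counterexamples, Worst-Case Complexity.

## 1 Introduction

Consider the system of equations
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is semismooth. Inexact Newton methods go back to [6]; they were globalized in [7] and extended to nonsmooth systems in [10]. Bonettini [1], for smooth $F$, and Bonettini and Tinti [2], for semismooth $F$, combined them with the nonmonotone rule of [9]. Given a *memory* $N\ge0$, their method uses the *reference residual*
$$R_k=\max_{0\le j\le\min(N,k)}\|F(x_{k-j})\| \tag{2}$$
in both the inner tolerance and the line search. The monotone method is the case $N=0$.

The convergence theorem [2, Theorem 3.2] treats all memories alike. Besides a restriction on the parameters, it has four assumptions:

- (A1) there is an accumulation point at which $F$ is semismooth and BD-regular;
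- (A2) the inexact directions exist;
- (A3) certain difference quotients of $\frac12\|F\|^2$ near that point are asymptotically bounded by the slopes of the Newton model;
- (A4) the directions are bounded along subsequences on which the steplengths tend to zero.

The experiments in [2, §5] are less uniform. Of the four memories tested, only the monotone one solves the problem *steering*, only the two largest solve *optcdeg2*, and all but the largest solve *duopoly*. One may hope for a finer theorem relating different memories. For instance, the convergent memories might form an interval, or adjacent memories might have comparable costs.

We show that no such theorem holds, even for uniformly regular systems in three unknowns. Let $W_F(N)$ be the worst-case number of iterations needed to halve $R_k$. Given any function $T$ with $N+1\le T(N)\le\infty$, Theorem 4.1 provides a single everywhere differentiable map $F$ for which, with the Jacobian as Newton matrix,
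$$T(N)\le W_F(N)\le K\,T(N)\qquad\text{for all } N .$$
The constant $K$ depends only on the parameters of the algorithm, and it also bounds $F'$ and its inverse. There are two main consequences.

First, the set of globally convergent memories is arbitrary among systems satisfying A1, A2 and A4. It can be empty, a single integer, or the set of primes. In particular, there is no memory for which A3 can be omitted.

Second, when $T$ is finite the map is $C^\infty$, so all four assumptions hold. If $\|F\|\,\|F''\|=O(h)$, one prescribed memory $N\le h-1$ can attain the order $(N+1)h$ of the general upper bound, while every other memory has the order of cost that it has on the identity map.

Sensitivity to the memory is a known numerical phenomenon and was one motivation for the averaged rule of [15]. Dai [5] showed that an R-linearly convergent sequence may violate the rule of [9] for every fixed memory. Upper complexity bounds for nonmonotone line searches are given in [4] and [8], and Proposition 2.1 below is a routine bound of that kind. The idea of prescribing the iterates and then interpolating a function through them is taken from constructions such as [3] and [11]. Those constructions control one trajectory. Here we must also control all trajectories, exact or inexact, of all the other memories. We know of no earlier result that prescribes the dependence on the memory.

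Section 2 contains the definitions, the algorithm and the general bounds. In section 3 we construct the maps, in section 4 we analyse the algorithm on them, and in section 5 we draw the consequences for the choice of $N$.

## 2 The method and its general bounds

All norms are Euclidean or induced by the Euclidean norm.

**Definition 2.1** ([13], [14]) Let $F$ be locally Lipschitz. The set $\partial_BF(x)$ consists of the limits of $F'(y)$ as $y\to x$ through points of differentiability, and $\partial F(x)$ is its convex hull. The map $F$ is *BD-regular* at $x$ if every element of $\partial_BF(x)$ is nonsingular. It is *strongly semismooth* at $x$ if it is directionally differentiable at $x$ and
$$\sup_{H\in\partial F(y)}\|F(y)-F(x)-H(y-x)\|=O(\|y-x\|^2)\qquad (y\to x).$$

**Definition 2.2** We call $F$ *$K$-regular* if it is differentiable everywhere, with $\|F'(x)\|\le K$ and $\|F'(x)^{-1}\|\le K$ for all $x$. For $F\in C^2$ we set
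$$\omega(F)=\sup_x\|F(x)\|\,\|F''(x)\| .$$

A $K$-regular map is Lipschitz and BD-regular everywhere, although $F'$ need not be continuous.

Throughout the paper we fix *parameters*
$$\beta\in(0,1),\qquad \eta_{max}\in[0,1),\qquad 0<\theta_{min}\le\theta\le\theta_{max}<1 .$$
The following is Algorithm 3.1 of [2], with the selection $H_k=F'(x_k)\in\partial_BF(x_k)$.

**Algorithm 2.1**

*Step 1.* Choose $x_0$ and set $k=0$.

*Step 2.* Choose $\eta_k\in[0,\eta_{max}]$ and $s_k$ such that
$$\|F(x_k)+F'(x_k)s_k\|\le\eta_kR_k. \tag{3}$$

*Step 3.* Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\theta_{min},\theta_{max}]$ until
$$\|F(x_k+\alpha s_k)\|\le\big(1-\alpha\beta(1-\eta_k)\big)R_k. \tag{4}$$
Call the accepted value $\alpha_k$.

*Step 4.* Set $x_{k+1}=x_k+\alpha_ks_k$, increase $k$ by one and return to Step 2.

A *run* is any sequence generated in this way. The *exact run* from $x_0$ uses $\eta_k=0$ and the reduction factor $\theta$ throughout. Runs with the usual tolerance $\eta_k\|F(x_k)\|$ in (3) are included among the runs.

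For $\alpha\in[0,1]$, (3) gives
$$\|F(x_k)+\alpha F'(x_k)s_k\|\le\big(1-\alpha(1-\eta_k)\big)R_k. \tag{5}$$
Hence Step 3 terminates when $F$ is $K$-regular. (If $R_k=0$, then $s_k=0$ and $\alpha_k=1$.) By (4), the sequence $R_k$ is nonincreasing.

**Definition 2.3** $W_F(N)$ is the least integer $w\ge0$ such that $R_{k+w}\le R_k/2$ for every $k$ and every run with memory $N$. If there is no such integer, $W_F(N)=\infty$.

When $W_F(N)$ is finite, every run satisfies $\|F(x_k)\|\le 2^{-\lfloor k/W_F(N)\rfloor}\|F(x_0)\|$. Since $R_N=R_0$, we always have
$$W_F(N)\ge N+1. \tag{6}$$
If $\eta_{max}>0$, this factor also appears in the actual residuals: for $F(x)=x$, the sequence $x_k=\eta_{max}^{\lceil k/(N+1)\rceil}x_0$ is a run.

**Proposition 2.1** Let $F\in C^2$ be $K$-regular, with $\omega(F)\le h$ and $h\ge1$. Then $W_F(N)\le C(N+1)h$, where $C$ depends only on $K$ and the parameters.

**Proof.** Assume $R_k>0$. By (3), $\|s_k\|\le2KR_k$. So for $\alpha\le1/(8K^2)$, the value of $F$ on the segment $[x_k,x_k+\alpha s_k]$ differs from $F(x_k)$ by at most $R_k/4$. If $\|F(x_k)\|\le R_k/2$, every such $\alpha$ satisfies (4). Otherwise $\|F''\|\le4h/R_k$ on the segment, and (5) yields
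$$\|F(x_k+\alpha s_k)\|\le\big(1-\alpha(1-\eta_k)+8K^2h\alpha^2\big)R_k .$$
In both cases (4) holds for all $\alpha\le\bar\alpha=(1-\beta)(1-\eta_{max})/(8K^2h)$. Thus $\alpha_k\ge\theta_{min}\bar\alpha$ for all $k$, and
$$R_{k+N+1}\le\big(1-\beta(1-\eta_{max})\theta_{min}\bar\alpha\big)R_k .$$
Iterating this inequality proves the bound. $\square$

## 3 Construction of the systems

Our map is the identity outside a family of small balls. The balls form chains, called *traps*, one for each memory $M$ that is to be slowed down. In each ball a shear turns the Newton direction towards the next ball, almost tangentially to the level sphere.

The residuals along a trap repeat a pattern of one peak followed by $M$ lower values. A shorter memory forgets the peak too early to climb to the next one. A longer memory still contains the old peak on arrival at the new one, so it accepts a longer step and misses the next ball.

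We use one large number $\Lambda$. The letter $c$ denotes positive constants. These constants, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters. In particular they do not depend on $\Lambda$, on the trap or on any index. The constants $c_\Lambda$ and $C_\Lambda$ may also depend on $\Lambda$. Finitely many times we require $\Lambda$ to be large in terms of the parameters, and we fix a value that meets all these requirements.

### 3.1 The centres of a trap

Fix $M\ge0$, put $P=M+1$, and let $T>P$ be an integer or $\infty$. Indices range over the integers $0\le i\le T$. We define the scales $a_i$ as follows.

- If $T<\infty$, let $a$ be the largest integer power of $\theta$ not exceeding $\Lambda^{-5}/\max(P,T/P)$, and put $a_i=a$.
- If $T=\infty$, let $a$ be the largest integer power of $\theta$ not exceeding $\Lambda^{-5}/P$, and put $a_i=a\theta^{\lfloor i/P\rfloor}$.

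An index is a *peak* if it is divisible by $P$, and is *low* otherwise. Set $r_0=1$. For a peak $i$ and $1\le j\le P$, set
$$r_{i+j}=(1-\beta a_id_j)\,r_i,\qquad 
d_j=\begin{cases}(1+\theta)/2&\text{if } j=P\ge2,\\ 1+a_i^2&\text{otherwise.}\end{cases} \tag{7}$$
Thus $r_i-r_{i+P}\asymp a_i$, and the $M$ low indices between these two peaks share one value of $r$, which is smaller than $r_{i+P}$. The sum of $a_i$ over all peaks is $O(\Lambda^{-5})$, so $r_i=1+O(\Lambda^{-5})$ for all $i$.

Put $\varphi_i=\Lambda(a_0+\dots+a_{i-1})$ and $\varrho_i=(r_i^2-\Lambda^2a_i^2)^{1/2}$, and define
$$z_i=\big(\varrho_i\cos\varphi_i,\ \varrho_i\sin\varphi_i,\ (-1)^i\Lambda a_i\big).$$
Then $\|z_i\|=r_i$. If $T=\infty$, the points converge to a limit $z_\infty\ne0$.

For $i<T$ the intended steplength is $\hat\alpha_i=a_i$, except that $\hat\alpha_i=\theta a_i$ when $M\ge1$ and $i+1$ is a peak. Set
$$D_i=z_{i+1}-z_i,\qquad p_i=D_i/\hat\alpha_i,\qquad v_i=z_i+p_i .$$
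Let $e=(0,0,1)$ and $u_i=(-\sin\varphi_i,\cos\varphi_i,0)$. We have
$$|e^TD_i|=\Lambda(a_i+a_{i+1}),\qquad u_i^TD_i=\Lambda a_i\big(1+O(\Lambda^{-1})\big), \tag{8}$$
and the component of $D_i$ orthogonal to $e$ and $u_i$ is $O(a_i)$. Also $2z_i^TD_i=r_{i+1}^2-r_i^2-\|D_i\|^2=O(a_i)$. Therefore
$$\|D_i\|\asymp\Lambda a_i,\qquad \|p_i\|\asymp\Lambda,\qquad z_i^Tp_i=O(1). \tag{9}$$
Finally, the identity
$$\|z_i+\mu D_i\|^2=\big((1-\mu)r_i+\mu r_{i+1}\big)^2+\mu(\mu-1)\big(\|D_i\|^2-(r_i-r_{i+1})^2\big)$$
shows that, for $1<\mu\le1/\theta_{min}$,
$$\|z_i+\mu D_i\|-\big((1-\mu)r_i+\mu r_{i+1}\big)\asymp(\mu-1)\Lambda^2a_i^2. \tag{10}$$

**Lemma 3.1** There is $\gamma>0$, depending only on the parameters, such that:

a) $\|z_j-z_i\|\ge\max(a_i,a_j)$ for $j\ne i$;

b) for $i<T$ and $j\notin\{i,i+1\}$, the angle between $z_j-z_i$ and $D_i$ is at least $2\gamma$;

c) for $i<T$ there is a vector $n_i=z_i+O(\Lambda^{-1})$ with $n_i^Tz_i=1$, $n_i^Tp_i=-1$ and, if $T=\infty$, $n_i^T(z_\infty-z_i)=0$.

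**Proof.** Call a pair $i\neq j$ *near* if $T=\infty$ or $\|z_j-z_i\|\le4\Lambda a$. We claim that near pairs satisfy $|\varphi_j-\varphi_i|=O(\Lambda^{-3})$.

If $T=\infty$, all the angles lie in $[0,\Lambda Pa/(1-\theta)]$, and the claim follows. If $T<\infty$, then $|r_j-r_i|\le4\Lambda a$. The value of $r$ drops by at least $ca$ from peak to peak and varies by $O(a)$ in between. Hence $|j-i|=O(\Lambda P)$ and $|\varphi_j-\varphi_i|=O(\Lambda^2Pa)=O(\Lambda^{-3})$.

For near pairs it follows that
$$u_i^T(z_j-z_i)=\varrho_j\sin(\varphi_j-\varphi_i)=(\varphi_j-\varphi_i)\big(1+O(\Lambda^{-1})\big). \tag{11}$$

a) For near pairs, use (11) and $|\varphi_j-\varphi_i|\ge\Lambda\max(a_i,a_j)$. For the other pairs the assertion is immediate.

b) Let $y$ and $d$ be the unit vectors along $z_j-z_i$ and $D_i$. By (8), $|e^Td|\ge2/3$. So if $|e^Ty|\le1/2$, then $\|y-d\|\ge1/6$.

Suppose that $|e^Ty|>1/2$. The pair is then near, because $|e^T(z_j-z_i)|\le2\Lambda a$. The function $q(x)=u_i^Tx/|e^Tx|$ is Lipschitz, with an absolute constant, on the unit vectors with $|e^Tx|\ge1/2$. By (8),
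$$\tfrac12-O(\Lambda^{-1})\le q(d)\le\tfrac1{1+\theta}+O(\Lambda^{-1}).$$
If $j<i$, (11) gives $q(y)<0$. If $j\ge i+2$, then
$$\varphi_j-\varphi_i\ge\Lambda(a_i+a_{i+1})\ge|e^T(z_j-z_i)|,$$
so $q(y)\ge1-O(\Lambda^{-1})$. In both cases $\|y-d\|\ge c$.

c) Suppose first that $T=\infty$, and put $y=z_\infty-z_i$. By (11), $u_i^Ty\ge\Lambda a_i/2$. Moreover $\|y\|=O(\Lambda^{-4})$ and $\|z_\infty\|-r_i=O(a_i)$. Therefore
$$2z_i^Ty=\|z_\infty\|^2-r_i^2-\|y\|^2=O(\Lambda^{-1})\|y\| .$$
The angle between $y$ and $p_i$ is at least $2\gamma$, by b). The angle between $y$ and $-p_i$ is at least $c$, since $u_i^Ty>0$ and $u_i^Tp_i\ge c\|p_i\|$. Together with (9), this shows that the unit vectors along $z_i$, $p_i$, $y$ have a Gram matrix whose inverse is $O(1)$.

The required conditions prescribe the inner products of $n_i-z_i$ with these three unit vectors, and each prescribed value is $O(\Lambda^{-1})$. Hence there is a solution with $n_i-z_i=O(\Lambda^{-1})$. For $T<\infty$, use the same argument with $z_i$ and $p_i$ only. $\square$

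### 3.2 The map

Let $\varepsilon_i=\Lambda^{-5}$ if $T<\infty$, and $\varepsilon_i=a_i$ if $T=\infty$. In both cases $\varepsilon_i\le\Lambda^{-5}$. For $i<T$ let $B_i$ be the closed ball with centre $z_i$ and radius $\varepsilon_ia_i$, and put $w_i=\varepsilon_i^2a_i$.

By Lemma 3.1 a), the ball of radius $a_i/2$ about $z_i$ meets no $B_j$ with $j\ne i$, and it does not contain $z_\infty$ when $T=\infty$. If $x\in B_i$ and $y\in B_j$ with $j\neq i$, then $y-x$ differs from $z_j-z_i$ by at most $2\Lambda^{-5}\|z_j-z_i\|$. So part b) gives the following property.

**(C)** A ray that starts in $B_i$ and makes an angle at most $\gamma$ with $D_i$ meets no $B_j$ with $j\notin\{i,i+1\}$.

Fix a $C^\infty$ function $\chi:\mathbb R^3\to[0,1]$ that equals $1$ near the origin and has compact support in the open unit ball. On $B_i$ define
$$F(x)=x+\chi\Big(\frac{x-z_i}{\varepsilon_ia_i}\Big)\,w_i\tanh\Big(\frac{n_i^T(x-z_i)}{w_i}\Big)\,v_i .$$
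Then $F'(z_i)=I+v_in_i^T$, and so
$$F(z_i)=z_i,\qquad F'(z_i)p_i=-z_i. \tag{12}$$
Direct differentiation gives, on $B_i$,
$$\|F(x)-x\|=O(\Lambda w_i)\le\varepsilon_ia_i,\qquad \|F''(x)\|\le C_\Lambda/w_i, \tag{13}$$
and
$$F'(x)=I+t(x)v_in_i^T+E(x),\qquad 0\le t(x)\le\cosh^{-2}\Big(\frac{n_i^T(x-z_i)}{w_i}\Big),\qquad \|E(x)\|=O(\Lambda\varepsilon_i). \tag{14}$$

To obtain an open set of bad starting points, we modify $F$ near $z_0$. Let
$$\lambda(x)=\frac{(z_1-x)^TD_0}{\|D_0\|^2},\qquad \pi(x)=z_1+\frac{x-z_1}{\lambda(x)},\qquad G(x)=\lambda(x)^a\big[z_0+F'(z_0)(\pi(x)-z_0)\big].$$
The map $G$ is positively homogeneous of degree $a$ about $z_1$, so
$$G'(x)(x-z_1)=aG(x). \tag{15}$$
On the plane $\lambda=1$, which contains $z_0$, it equals the linearization of $F$ at $z_0$. Since $\hat\alpha_0=a$, (12) and (15) give $G'(z_0)D_0=F'(z_0)D_0$. Hence $G$ and $F$ have the same value and derivative at $z_0$.

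Near $z_0$, the first derivatives of $\lambda^a$ and $\pi$ are $O(1)$ and their second derivatives are $O(1/a)$. Thus $\|(G-F)''\|\le C_\Lambda/w_0$ there. We add to $F$ the term
$$\chi\big((x-z_0)/\rho\big)\,\big(G(x)-F(x)\big).$$
As $\rho\to0$, this term tends to zero in the $C^1$ norm, and its second derivative stays bounded by $C_\Lambda/w_0$. For small $\rho$, therefore, (12)–(14) remain valid and $F=G$ near $z_0$.

Now let a function $T(\cdot)$ with $T(M)\ge M+1$ be given. For each $M$ with $T(M)>M+1$, build the trap with $T=T(M)$ and call the resulting map $F_M$. Dilate its balls by the factor $\Lambda^{2M}$, and on them set
$$F(x)=\Lambda^{2M}F_M(\Lambda^{-2M}x).$$
Outside all the balls set $F(x)=x$. Trap $M$ lies in the shell $\frac12\Lambda^{2M}<\|x\|<2\Lambda^{2M}$, so different traps are disjoint.

This dilation preserves runs, Jacobians and $\omega$. When working with one trap we therefore normalize it to its original scale. All the other traps then lie in
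$$\{\|x\|<2\Lambda^{-2}\}\cup\{\|x\|>\Lambda^2/2\}. \tag{16}$$

**Lemma 3.2** The map $F$ is $O(\Lambda)$-regular, strongly semismooth, and a bi-Lipschitz homeomorphism of $\mathbb R^3$. It is $C^\infty$ except at the limit points of the infinite traps. Its derivative is $I$ outside the balls, and
$$\|F(x)-x\|\le\Lambda^{-5}\|x\|\qquad\text{for all }x. \tag{17}$$

**Proof.** Inequality (17) follows from (13). Since $n_i^Tv_i=0$, we have $(I+tv_in_i^T)^{-1}=I-tv_in_i^T$. By (14), $F'$ and its inverse are $O(\Lambda)$ on the balls.

The balls accumulate only at the points $z_\infty$, so $F$ is $C^\infty$ elsewhere. If $x$ lies in the ball $B_i$ of an infinite trap, then $\varepsilon_i=a_i\le2\|x-z_\infty\|$ and $n_i^T(x-z_\infty)=n_i^T(x-z_i)=O(a_i^2)$. Thus (13) and (14) give
$$\|F(x)-x\|+\|(F'(x)-I)(x-z_\infty)\|\le C_\Lambda\|x-z_\infty\|^2 .$$
The same bound is trivial at nearby points $x\ne z_\infty$ outside the balls. Hence $F'(z_\infty)=I$. It follows that $F$ is $O(\Lambda)$-regular, hence Lipschitz, and that it is strongly semismooth at $z_\infty$.

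Consider the map equal to $F$ on one ball and to the identity elsewhere. It is smooth with bounded inverse Jacobian, so it is a diffeomorphism by Hadamard's theorem [12, §5.3]. It therefore maps that ball bijectively onto itself. Thus $F$ is a continuous bijection, and it is proper by (17), so it is a homeomorphism. Its inverse is differentiable everywhere with bounded derivative, and hence is Lipschitz. $\square$

## 4 Convergence analysis

### 4.1 The memory for which a trap is built

**Lemma 4.1** If $x_0$ is close enough to the point $z_0$ of trap $M$, the exact run with memory $M$ satisfies $x_k=z_k$ for all integers $1\le k\le T(M)$.

**Proof.** First let $x_0=z_0$. Suppose that $x_l=z_l$ for $l\le k$, where $k<T(M)$. Write $k=i+j$, with $i$ a peak and $0\le j\le M$. The window in (2) contains the peak $i$ and no other peak, so $R_k=r_i$. By (12), $s_k=p_k$.

Consider the convex function
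$$\psi(\alpha)=\|z_k+\alpha p_k\|-(1-\beta\alpha)r_i .$$
Write $\hat\alpha_k=ba_i$ with $b\in\{1,\theta\}$, and put $d_0=0$. By (7) and (10),
$$\psi(\hat\alpha_k)=\beta a_ir_i(b-d_{j+1})<0,$$
$$\psi(\hat\alpha_k/\theta)\ge\frac{\beta a_ir_i}{\theta}\big[b-d_{j+1}+(1-\theta)d_j\big]+c\Lambda^2a_i^2 .$$
The bracket is at least $-a_i^2$ if $b=1$, and it equals $(1-\theta)(\frac12+a_i^2)$ if $b=\theta$. Hence $\psi(\hat\alpha_k/\theta)>0$. By convexity, $\psi>0$ on $[\hat\alpha_k/\theta,1]$.

For $\alpha$ in this interval, the point $z_k+\alpha p_k$ lies in no ball. Indeed, its distance from $z_k$ and $z_{k+1}$ is at least $c\Lambda a_k$, and (C) excludes the other balls of the trap. By (9) its norm lies between $1/2$ and $O(\Lambda)$, so (16) excludes the other traps.

Thus $F$ is the identity at these trial points, and they are all rejected. The power $\hat\alpha_k$ of $\theta$ is accepted, because $F(z_{k+1})=z_{k+1}$. This gives $x_{k+1}=z_{k+1}$.

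Every test above is decided by a strict inequality. For $x_0$ near $z_0$, the first steplength is therefore still $a$, and (15) gives $x_1=z_1$ exactly. The values $R_1,\dots,R_M$ are close to $r_0$, so the next $M$ line searches are also unchanged. After that, $x_0$ is no longer in the window. $\square$

### 4.2 Arbitrary runs

Fix any run with any memory $N$. By (3) and Lemma 3.2, $\|s_k\|=O(\Lambda)R_k$. Call step $k$ *short* if $\alpha_k<\Lambda^{-3}$. The next lemma shows that a short step must follow a trap, however the inexact direction is chosen.

**Lemma 4.2** If $x_k$ lies in no ball, then $\alpha_k=1$. If step $k$ is short and $x_k\in B_i$, then, in the normalization of that trap:

a) $R_k=1+O(\Lambda^{-2})$;

b) $-n_i^Ts_k\ge1-\eta_k-O(\Lambda^{-1})\ge c$;

c) $t(x_k)\ge c$, $\|s_k\|\asymp\Lambda$, and the angle between $s_k$ and $D_i$ is at most $\gamma$;

d) either $x_{k+1}$ lies in no ball, or it lies in $B_i$ or $B_{i+1}$ and $\alpha_k=O(a_i)$.

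**Proof.** We omit the subscript $k$. If $x$ lies in no ball, (3) reads $\|x+s\|\le\eta R$. By (17),
$$\|F(x+s)\|\le(1+\Lambda^{-5})\eta R\le\big(1-\beta(1-\eta)\big)R,$$
because $\Lambda^{-5}\le(1-\beta)(1-\eta_{max})$. So the full step is accepted.

Now let the step be short. Some trial value $\alpha'\in[\Lambda^{-3},\Lambda^{-3}/\theta_{min}]$ was rejected, and hence
$$\big(1-\alpha'\beta(1-\eta)\big)R<(1+\Lambda^{-5})\|x+\alpha's\|. \tag{18}$$
Here $\|x\|=1+O(\Lambda^{-5})$, $\alpha'\|s\|=O(\Lambda^{-2})R$ and $R\ge\|F(x)\|\ge\|x\|-O(\Lambda^{-5})$. This proves a).

Next we have
$$\|x+\alpha's\|\le\|x\|+\alpha'\frac{x^Ts}{\|x\|}+\frac{\alpha'^2\|s\|^2}{2\|x\|}\le R+\alpha'z_i^Ts+O(\Lambda^{-4}).$$
Substituting in (18) and dividing by $\alpha'$, we obtain
$$z_i^Ts\ge-\beta(1-\eta)-O(\Lambda^{-1}). \tag{19}$$

Put $g=(I+t(x)v_in_i^T)s$. By (3), (13), (14) and a), $\|g+z_i\|\le\eta+O(\Lambda^{-2})$. Hence $g=O(1)$, and both $n_i^Tg$ and $z_i^Tg$ are at most $-(1-\eta)+O(\Lambda^{-1})$. Since $n_i^Tv_i=0$, we have $n_i^Ts=n_i^Tg$, which proves b).

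Moreover $s=g+\tau v_i$, where $\tau=-t(x)\,n_i^Tg$ is nonnegative and $\tau=O(t(x))$. From (19),
$$\tau\,z_i^Tv_i=z_i^Ts-z_i^Tg\ge(1-\beta)(1-\eta)-O(\Lambda^{-1})\ge c .$$
By (9), $z_i^Tv_i=O(1)$. Therefore $\tau\asymp1$ and $t(x)\ge c$. Also $s=\tau p_i+O(1)$, so $\|s\|\asymp\Lambda$ and the angle between $s$ and $D_i$ is $O(\Lambda^{-1})$. This proves c).

The step has length $O(\Lambda^{-2})$, so it cannot reach another trap. By (C), the only balls it can reach are $B_i$ and $B_{i+1}$. If it ends in one of them, then $\alpha\|s\|=O(\Lambda a_i)$, and d) follows from c). $\square$

A run might try to clear its memory by waiting inside one ball. The next lemma limits this.

**Lemma 4.3** If step $k$ is short and $x_k,x_{k+1}\in B_i$, then
$$R_k\le r_i+O(\Lambda^{-5}a_i).$$
At most $C_\Lambda$ consecutive steps can be of this kind.

**Proof.** Let $\alpha'\le\alpha_k/\theta_{min}$ be the last rejected trial value, and let $y=x_k+\alpha's_k$. Both $\alpha'$ and $\|y-z_i\|$ are $O(\varepsilon_ia_i)$. The segment $[x_k,y]$ therefore stays within distance $a_i/2$ of $z_i$, where $F$ is smooth and (13) holds. The rejection gives
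$$(1-\alpha')R_k<\|F(y)\|\le r_i+O(\varepsilon_ia_i),$$
which proves the first assertion.

By (5), (13) and Taylor's formula,
$$\|F(y)\|\le\big(1-\alpha'(1-\eta_k)\big)R_k+C_\Lambda\alpha'^2/w_i .$$
Since $\alpha'$ was rejected, it follows that $\alpha_k\ge\theta_{min}\alpha'\ge c_\Lambda w_i$. By Lemma 4.2 b), the step decreases $n_i^Tx$ by at least $c_\Lambda w_i$. On the other hand, $t(x_k)\ge c$ and (14) imply that $|n_i^T(x_k-z_i)|=O(w_i)$ at the start of each such step. This bounds the number of consecutive such steps. $\square$

A *stall* is a sequence of consecutive short steps. By Lemma 4.2, its steps all start in balls of a single trap, and from one step to the next the ball index increases by $0$ or $1$. We say that the stall *passes* $i$ if one of its steps goes from $B_i$ to $B_{i+1}$. The passed indices are consecutive integers.

**Lemma 4.4** A stall of a run with memory $N$ in a trap $M\ne N$ passes at most $2\min(M,N)+1$ indices.

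**Proof.** We treat the two cases separately.

a) Let $N<M$. Suppose that the stall passes $N+1$ consecutive low indices $i-N,\dots,i$, and that it passes $i$ at step $k$. Then $x_{k-N},\dots,x_k$ all lie in the corresponding balls, whose centres have the same norm $r_i$. By (13),
$$R_k\le r_i+2\Lambda^{-5}a_i .$$
By (9) and Lemma 4.2 c), $\alpha_k\ge ca_i$. Hence (4) gives $\|F(x_{k+1})\|\le R_k-ca_i$. But $r_{i+1}\ge r_i$, because $i$ is low, and so
$$\|F(x_{k+1})\|\ge r_i-2\Lambda^{-5}a_i .$$
For large $\Lambda$ these inequalities are incompatible.

Consecutive peaks are separated by $M\ge N+1$ low indices. The stall therefore passes at most one peak, and at most $N$ low indices on each side of it.

b) Let $N>M$. Suppose that the stall passes two consecutive peaks $i-P$ and $i$, and that it passes $i-P$ at step $l$. Since $P\le N$, the iterate $x_l$ is in the window at every step $k$ with $l<k\le l+P$. For these $k$,
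$$R_k\ge\|F(x_l)\|\ge r_{i-P}-2\Lambda^{-5}a_{i-P}\ge r_i+ca_{i-P}. \tag{20}$$
For $i-P<j\le i$ we have $r_j\le r_i$ and $a_j\le a_{i-P}$. By Lemma 4.3 and (20), none of these steps stays in its ball. Hence step $k=l+P$ goes from $B_i$ to $B_{i+1}$, and (20) still holds at that step.

At this step $\alpha_ks_k=D_i+O(\Lambda^{-5}a_i)$, and $n_i^TD_i=-a_i$ because $i$ is a peak. By Lemma 4.2 b) and d),
$$\alpha_k(1-\eta_k)\le a_i\big(1+O(\Lambda^{-1})\big). \tag{21}$$
The last rejected trial value is $\mu\alpha_k$ for some $1<\mu\le1/\theta_{min}$. Its trial point is
$$y=z_i+\mu D_i+O(\Lambda^{-5}a_i).$$
By (C) and (16), $y$ lies in no ball other than possibly $B_i$ or $B_{i+1}$, so $\|F(y)-y\|\le\Lambda^{-5}a_i$. Using (10) and $r_{i+1}\le(1-\beta a_i)r_i$, we obtain
$$\|F(y)\|\le r_i-\mu\beta a_i+O(a_i/\Lambda).$$
By (20), (21) and Lemma 4.2 a), the right-hand side of (4) at this trial value satisfies
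$$\big(1-\mu\alpha_k\beta(1-\eta_k)\big)R_k\ge r_i+ca_i-\mu\beta a_i-O(a_i/\Lambda).$$
For large $\Lambda$ the trial value would have been accepted, which is a contradiction. So the stall passes at most one peak, and hence at most $2M+1$ indices. $\square$

It remains to show that a run cannot leave one stall and enter another without making progress.

**Lemma 4.5** There is $\delta\in(0,1)$, depending only on $\Lambda$ and the parameters, such that $R_{k+N+1}\le(1-\delta)R_k$ whenever step $k$ is not short.

**Proof.** Let $\kappa=\beta(1-\eta_{max})$. Consider a step $l$ that is not short and satisfies
$$R_{l+1}\ge\big(1-\tfrac12\kappa\Lambda^{-3}\big)R_l. \tag{22}$$
By (4),
$$\|F(x_{l+1})\|\le(1-\kappa\Lambda^{-3})R_l\le\big(1-\tfrac12\kappa\Lambda^{-3}\big)R_{l+1}.$$
Then (17) gives, for $\alpha\in[0,1]$,
$$\|F(x_{l+1}+\alpha s_{l+1})\|\le\big(1-\tfrac12\kappa\Lambda^{-3}+O(\Lambda^{-5})+O(\Lambda\alpha)\big)R_{l+1}.$$
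So every trial value $\alpha\le c\Lambda^{-4}$ is accepted. Hence $\alpha_{l+1}\ge c_0\Lambda^{-4}$, where $c_0\in(0,\frac12]$ does not depend on $\Lambda$.

If step $l+1$ is short, Lemma 4.2 d) shows that $x_{l+2}$ lies in no ball, since otherwise $\alpha_{l+1}=O(\Lambda^{-5})$. In that case $\alpha_{l+2}=1$. Thus at least one of the steps $l+1$ and $l+2$ is not short.

Set $\delta=\kappa c_0\Lambda^{-4}$, and suppose that $R_{k+N+1}>(1-\delta)R_k$. Then (22) holds for $k\le l\le k+N$. Applying the preceding argument repeatedly, starting from $l=k$, gives $\alpha_l\ge c_0\Lambda^{-4}$ for all these $l$. By (4), $\|F(x_{l+1})\|\le(1-\delta)R_k$ for all these $l$. This means that $R_{k+N+1}\le(1-\delta)R_k$, a contradiction. $\square$

### 4.3 The main theorem

**Theorem 4.1** There is a constant $K$, depending only on the parameters, with the following property. Let $T(N)$, $N=0,1,2,\dots$, be integers or $\infty$, with $T(N)\ge N+1$. Then there is a $K$-regular, strongly semismooth, bi-Lipschitz homeomorphism $F$ of $\mathbb R^3$, with $F(0)=0$ and of class $C^\infty$ outside a discrete set, such that:

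a) $T(N)\le W_F(N)\le K\,T(N)$ for every $N$.

b) If $T(N)>N+1$, there is a nonempty open set of starting points from which the exact run with memory $N$ satisfies
$$\|F(x_k)\|>\tfrac12\|F(x_0)\|\qquad\text{for all integers } k\le T(N).$$
If $T(N)=\infty$, these runs converge to a point that does not solve (1).

c) If all the $T(N)$ are finite, then $F\in C^\infty$ and
$$\omega(F)\le K\sup_{N:\ T(N)>N+1}\max\Big(N+1,\frac{T(N)}{N+1}\Big),$$
where an empty supremum is zero.

**Proof.** Take the map of section 3.2. Its regularity is given by Lemma 3.2. Part b) follows from Lemma 4.1, since $r_i=1+O(\Lambda^{-5})$. Together with (6), it gives the lower bound in a).

For the upper bound, let $T(N)<\infty$ and consider any run with memory $N$. A stall in trap $N$ visits at most $T(N)$ balls, since the trap has no more. By Lemma 4.4, a stall in any other trap visits at most $2N+2\le2T(N)$ balls. By Lemma 4.3, every stall therefore has at most $C_\Lambda T(N)$ steps.

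So, from any index $k$, a step that is not short occurs within $C_\Lambda T(N)$ iterations. By Lemma 4.5, after $N+1\le T(N)$ further iterations the reference residual is at most $(1-\delta)R_k$. Repeating this $\lceil1/\delta\rceil$ times halves it. Hence $W_F(N)\le C_\Lambda T(N)$.

If all the traps are finite, $F$ is $C^\infty$ by Lemma 3.2. On trap $M$ we have $w_i=\Lambda^{-10}a$, so (13) gives
$$\|F\|\,\|F''\|\le C_\Lambda/a\le C_\Lambda\max\big(M+1,\ T(M)/(M+1)\big).$$
This proves c). Since $\Lambda$ depends only on the parameters, so does $K$. $\square$

## 5 An application to the choice of the memory

We first take $T(N)=N+1$ on a given set and $T(N)=\infty$ on its complement.

**Corollary 5.1** For every $S\subseteq\{0,1,2,\dots\}$ there is a $K$-regular, strongly semismooth, bi-Lipschitz map $F$ of $\mathbb R^3$ onto itself with the following properties.

a) If $N\in S$, every run with memory $N$ converges to the unique solution of (1), and
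$$\|F(x_k)\|\le2^{-\lfloor k/(K(N+1))\rfloor}\|F(x_0)\| .$$

b) If $N\notin S$, the exact run converges to a nonsolution from a nonempty open set of starting points.

Every run on these maps satisfies A1, A2 and A4, because the iterates are bounded and $F$ is semismooth and $K$-regular. The merit function $\frac12\|F\|^2$ is differentiable everywhere, and the parameters may be chosen to satisfy the restriction $2\beta<1-\eta_{max}$ of [2]. Thus A3 cannot be omitted from [2, Theorem 3.2] for any $N$. Without it, even global convergence for all the other memories does not imply global convergence for a given one.

For smooth maps A3 is automatic, and the question becomes one of cost. Parts a) and c) of Theorem 4.1 give the following result.

**Corollary 5.2** Let $h\ge1$ be an integer. Let $T(N)$ be integers with
$$N+1\le T(N)\le(N+1)h\quad\text{for } N+1\le h,\qquad T(N)=N+1\quad\text{for } N+1>h .$$
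Then there is a $K$-regular $C^\infty$ diffeomorphism $F$ of $\mathbb R^3$ with $\omega(F)\le Kh$ and
$$T(N)\le W_F(N)\le K\,T(N)\qquad\text{for every } N.$$

In the range $N+1\le h$, therefore, the bounds (6) and Proposition 2.1 are sharp up to constants, and the costs of different memories can be placed between them independently. For example, fix $N_0\le h-1$. One system has $W_F(N_0)\ge(N_0+1)h$ and $W_F(N)\le K(N+1)$ for every $N\ne N_0$. Another has $W_F(N_0)\le K(N_0+1)$ and $W_F(N)\ge(N+1)h$ for every other $N\le h-1$.

These conclusions also apply to the Karush–Kuhn–Tucker method of [2, Algorithm 4.1]. For the variational inequality with operator $F$ and feasible set $\mathbb R^3$, its reformulated system is (1), and its iteration is Algorithm 2.1 with $\theta_{min}=\theta_{max}=\theta$.

The scope of the examples should be kept in mind. The constant $K$ is large, and the slow starting points depend on $N$. We make no claim for monotone or gradient maps, or for windows whose length is adapted during the run. We also leave open whether the bound of Proposition 2.1 is attained in $\mathbb R^3$ when $N$ is much larger than $h$.

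## References

[1] S. Bonettini (2005). *A nonmonotone inexact Newton method*, Optimization Methods and Software, **20**, 475–491.

[2] S. Bonettini and F. Tinti (2007). *A nonmonotone semismooth inexact Newton method*, Optimization Methods and Software, **22**, 637–657.

[3] C. Cartis, N. I. M. Gould and Ph. L. Toint (2010). *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM Journal on Optimization, **20**, 2833–2852.

[4] C. Cartis, Ph. R. Sampaio and Ph. L. Toint (2015). *Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization*, Optimization, **64**, 1349–1361.

[5] Y. H. Dai (2002). *On the nonmonotone line search*, Journal of Optimization Theory and Applications, **112**, 315–330.

[6] R. S. Dembo, S. C. Eisenstat and T. Steihaug (1982). *Inexact Newton methods*, SIAM Journal on Numerical Analysis, **19**, 400–408.

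[7] S. C. Eisenstat and H. F. Walker (1994). *Globally convergent inexact Newton methods*, SIAM Journal on Optimization, **4**, 393–422.

[8] G. N. Grapiglia and E. W. Sachs (2021). *A generalized worst-case complexity analysis for non-monotone line searches*, Numerical Algorithms, **87**, 779–796.

[9] L. Grippo, F. Lampariello and S. Lucidi (1986). *A nonmonotone line search technique for Newton's method*, SIAM Journal on Numerical Analysis, **23**, 707–716.

[10] J. M. Martínez and L. Qi (1995). *Inexact Newton methods for solving nonsmooth equations*, Journal of Computational and Applied Mathematics, **60**, 127–145.

[11] W. F. Mascarenhas (2014). *The divergence of the BFGS and Gauss Newton methods*, Mathematical Programming, **147**, 253–276.

[12] J. M. Ortega and W. C. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.

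[13] L. Qi (1993). *Convergence analysis of some algorithms for solving nonsmooth equations*, Mathematics of Operations Research, **18**, 227–244.

[14] L. Qi and J. Sun (1993). *A nonsmooth version of Newton's method*, Mathematical Programming, **58**, 353–367.

[15] H. Zhang and W. W. Hager (2004). *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM Journal on Optimization, **14**, 1043–1056.
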